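# Histories, beliefs and continuation values: a width measure for approximating influence diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hansen showed that dynamic programming over both histories and belief states can escape the constrained treewidth of an influence diagram. We ask which structures such recurrences make tractable, and whether any other method can do more. We describe structure by a *layout*, which records how groups of variables interact, the order in which they become known, and which groups have a bounded number of states. We define the *summary width* of a layout and give a fully polynomial-time approximation scheme for perfect-recall influence diagrams with nonnegative rewards, bounded summary width, and a hidden part of bounded treewidth.

When the observed and decision groups may have arbitrarily many states, this condition is also necessary. Assuming FPT ≠ W[1], a recursively enumerable class of such layouts with bounded hidden treewidth admits a scheme if and only if its summary width is bounded. If the hidden groups have bounded state spaces, this happens exactly when boundedly many history and belief variables separate the past from the future. When all groups have bounded state spaces, the scheme also covers layouts with no such separator, while the exponential time hypothesis excludes a scheme for every efficiently constructible family of superlogarithmic summary width.

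*Keywords:* Influence diagram; Variable elimination; Partially observable Markov decision process; Approximation scheme; Complexity dichotomy

## 1. Introduction

An influence diagram represents a sequential decision problem by local probability and reward tables [1]. The classic solution method eliminates the unobserved variables, and then the remaining variables in reverse temporal order. Its cost is exponential in the width of this order, known as the constrained treewidth [2,3]. This width is large even for a partially observable Markov decision process (POMDP), because eliminating the hidden states links the whole history together.

Hansen [4] relaxed the elimination order by letting a utility potential depend on a belief about some unobserved variables as well as on some variables of the history. His algorithm includes both classic variable elimination and value iteration for POMDPs. It comes with no polynomial bound on running time, and he left for future work the identification of further problem classes that benefit from it. This raises two questions. On which structures does a combination of history and belief make the problem tractable? And are these the only two kinds of information about the past that an efficient algorithm can use? For constraint satisfaction and probabilistic inference, the analogous questions are answered by theorems showing that bounded treewidth is necessary as well as sufficient [5–7].

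We answer both questions at the level of *layouts*. A layout is a graph whose vertices hold groups of variables. Each vertex is either hidden or has a position in the temporal order, and each is either small, with a bounded number of states, or large. We associate a number with each layout, its summary width, and prove three results.

First, influence diagrams with nonnegative rewards, bounded summary width and bounded hidden treewidth have a deterministic fully polynomial-time approximation scheme (Theorem 1).

Second, suppose that the visible vertices are large. For recursively enumerable classes of layouts with bounded hidden treewidth, bounded summary width is then necessary for such a scheme, unless FPT = W[1] (Theorem 3). If the hidden vertices are small, summary width is within one of the number of history and belief variables needed to separate the past from the future. In this setting, recurrences of Hansen's form mark the exact limit of what any such scheme can achieve.

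Third, suppose that all vertices are small. Then history and belief are not the whole answer, because the past can also be summarized by the continuation values that it induces in a future subproblem. Summary width accounts for this possibility. Under the exponential time hypothesis, no efficiently constructible family of superlogarithmic summary width has a scheme (Theorem 4). For example, consider a process that handles a row of components and later revisits each of them. It has a scheme if the components are revisited in reverse order. If they are revisited in the original order, it has none unless P = NP.

The lower bounds hold for each individual layout of large width, not just for specially chosen ones. They are worst-case statements over the influence diagrams that fit the layout.

Section 2 fixes the model, and Section 3 defines layouts and summary width. Section 4 develops the algorithm. Section 5 proves the lower bounds and the classification. Section 6 discusses earlier work and the limits of the results. An appendix shows why approximation is needed.

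## 2. Background

### 2.1. Influence diagrams

An influence diagram has finite-valued decision variables, observed chance variables, and unobserved chance variables. Decisions and observed variables are called *visible*. They are listed in a temporal order, and each decision is made with knowledge of all earlier visible variables. Each chance variable has a conditional probability table. The conditional arcs are acyclic, and no decision is an ancestor of an earlier visible variable. Utility is a sum of reward tables. Every table involves at least one variable and is given explicitly, with nonnegative rational entries.

A *history* $h$ assigns values to an initial segment of the visible variables. Let $P(h)$ be the probability of its observations when its decisions are taken. Let $U(h)$ be $P(h)$ times the optimal expected utility given $h$. For a complete history, $P(h)$ and $U(h)$ are sums over the unobserved variables. If the next variable is observed, then $(P,U)(h)=\sum_y (P,U)(h,y)$. If it is a decision, then

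$$P(h)=P(h,d)\ \text{ for all } d,\qquad U(h)=\max_d U(h,d). \tag{1}$$

The maximum expected utility (MEU) is the value of $U$ at the empty history [1].

A *fully polynomial-time approximation scheme* (FPTAS) returns a number between $(1-\varepsilon)\,\mathrm{MEU}$ and MEU, in time polynomial in the input size and $1/\varepsilon$.

### 2.2. Potentials

A *potential* is a function whose values are pairs $(p,u)$ of nonnegative numbers. Sums and maxima of pairs are taken coordinatewise. The product is that of the expectation semiring [8]:

$$(p,u)\otimes(p',u')=(pp',\;pu'+p'u).$$

A probability table $\phi$ is represented by $(\phi,0)$ and a reward table $R$ by $(1,R)$. The product of all tables is then $(\prod\phi,\ \prod\phi\cdot\sum R)$.

### 2.3. A source of hardness

An instance of *edge labeling* is a graph $\Gamma$ of maximum degree at most four, with no isolated vertices, whose edges are numbered $1,\dots,\ell$. Each vertex $i$ has a nonempty list of *options*. An option $\xi$ gives each incident edge $e$ a value $\alpha_e(\xi)\in\{1,\dots,q\}$. A solution chooses options $\xi_i$ such that $\alpha_e(\xi_i)=\alpha_e(\xi_j)$ for every edge $e=\{i,j\}$.

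A 3-CNF formula gives an instance of linear size with $q=2$. Use one vertex for each clause, and for each variable use a path of equality vertices, one per occurrence. Hence this case is NP-hard, and under the exponential time hypothesis (ETH) it cannot be solved in time $2^{o(\ell)}$ [10]. With unrestricted $q$, the problem includes Grid Tiling and is therefore W[1]-hard with parameter $\ell$ [11, Ch. 14].

## 3. Layouts and their width

### 3.1. Layouts

**Definition 1.** A *layout* is a graph $H$ whose vertices are called *sites*. The *visible* sites are numbered $1,\dots,n$, and the others are *hidden*. Each site is also labeled *small* or *large*. The *hidden treewidth* is the treewidth of the subgraph induced by the hidden sites.

We write $[t]=\{1,\dots,t\}$, and we regard hidden sites as later than all visible sites. Throughout, $c$ is a fixed constant. The algorithm allows any $c\ge2$. The lower bounds assume that $c$ is at least a certain absolute constant.

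**Definition 2.** An influence diagram *fits* $H$ if its variables are assigned to sites so that:

1. unobserved variables are at hidden sites, and visible variables are at visible sites in nondecreasing temporal order;
2. the sites involved in any one table are pairwise adjacent; and
3. the variables at a small site have at most $c$ joint states.

The input includes the layout and the assignment. Its size $N$ is its bit length plus the sum, over sites, of the number of joint states. Every influence diagram fits its moral graph, with one variable per site. Informational arcs do not contribute edges.

### 3.2. Blocks

For a visible site $v$, let $C_v$ be the component of $H-[v-1]$ that contains $v$. The sets $C_v$ and the components of $H-[n]$ are called *blocks*. Those of the second kind are *hidden blocks*. The *boundary* $\partial C$ is the set of sites outside $C$ that have a neighbor in $C$. The following facts are immediate.

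- Any two blocks are nested or disjoint.
- The components of $C_v-v$ are blocks, called the *children* of $C_v$. Each has $v$ as its latest boundary site. Hidden blocks have no children.
- Every $a\in\partial C$ is visible, is earlier than all sites of $C$, and satisfies $C\subset C_a$.

The last fact gives

$$a,b\in\partial C\ \text{ and }\ a<b\quad\Longrightarrow\quad a\in\partial C_b. \tag{2}$$

Classic variable elimination replaces a block by a potential on its boundary. Its cost is measured by the *history width*, $w_{\rm hist}=\max_v|\partial C_v|$.

Hansen's potentials depend on a set of history variables and on a belief about a set of hidden variables. For each $v$, consider the paths that start in $\partial C_v$, continue inside $C_v$, and end at a visible site of $C_v$. Take a smallest set of earlier visible sites and hidden sites that meets all these paths. The *hybrid width* $w_{\rm hyb}$ is the largest size of this set over all $v$.

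### 3.3. Summary width

Once the sites in $[t]$ have been assigned, the potential of a block depends only on $\partial C\setminus[t]$. If this set consists of a few small sites, the potential is a short list of numbers. That list summarizes everything the past has done to the block. The next definition identifies the situations in which such summaries are unavailable.

**Definition 3.** A block $C$ is *$(t,k)$-open* if $\partial C\setminus[t]$ has at least $k$ sites or contains a large site. An *obstruction of order $k$* consists of a time $t$, a block $C$, and paths $P_1,\dots,P_k$ such that:

1. the paths start at distinct sites $x_i\in\partial C\cap[t]$, have all their other sites in $C$, and end at visible sites $y_i\in C$;
2. no small site lies on two of the paths; and
3. for each $i$, every block $B$ with $C_{y_i}\subseteq B\subseteq C$ is $(t,k)$-open.

The *summary width* $w$ is the largest order of an obstruction, or zero if there is none.

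For given $t$, $k$ and $C$, the third condition determines the permitted endpoints, and finding the paths is a maximum flow problem. Thus $w$ and an obstruction of order $w$ can be computed in polynomial time.

**Proposition 1.**

(a) *We always have $w\le w_{\rm hist}$. If all sites are large, then $w\ge w_{\rm hist}-1$.*

(b) *If all hidden sites are small, then $w\le w_{\rm hyb}$. If in addition all visible sites are large, then $w\ge w_{\rm hyb}-1$.*

**Proof.** The block of an obstruction contains a visible site, so it is some $C_v$. The paths have distinct starts in $\partial C_v$, and in (b) they share no hidden site. This gives the upper bounds.

For the lower bounds, Menger's theorem gives a block $C_v$ with $w_{\rm hist}$ paths in case (a), or $w_{\rm hyb}$ paths in case (b), from distinct boundary sites to visible sites of $C_v$. They share only large sites. Discard the path with the latest start $x$, and put $t=x-1$. The block $C_v$ has the large boundary site $x>t$. Every block strictly inside $C_v$ has a large boundary site in $C_v$. So the remaining paths form an obstruction. □

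*Example: Processes of order $k$.* Suppose that each stage has one visible site and one small hidden site, and that every edge joins stages at most $k$ apart. The sites of stages $v-k,\dots,v-1$ form a separator for $C_v$, so $w\le w_{\rm hyb}\le2k$. This covers POMDPs with boundedly many hidden states, and their extensions with bounded time lags [4].

*Example: Two passes.* Take a ladder of small visible sites with edges $a_ia_{i+1}$, $b_ib_{i+1}$ and $a_ib_i$, where the indices range over $1,\dots,m$. The sites $a_1,\dots,a_m$ come first, in that order. Whether the sites $b_i$ follow in increasing or decreasing order, $w_{\rm hyb}=w_{\rm hist}\ge m$.

If the order is $b_1,\dots,b_m$, put $k=\lfloor m/2\rfloor$. The edges $a_ib_i$ for $i\le k$ form an obstruction with $t=k$ and $C=C_{b_1}$. Thus $w\ge\lfloor m/2\rfloor$.

If the order is $b_m,\dots,b_1$, then $w\le2$. For $t\ge m$, no block has two boundary sites later than $t$. For $t<m$, the same is true of the blocks $C_{b_i}$ with $i\le t$. So the paths of an obstruction of order at least two end at sites with index greater than $t$, and each contains $a_t$ or $b_t$.

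## 4. Approximate variable elimination

The algorithm eliminates blocks from the inside out, rounds the results, and stores them as decision diagrams. The rounded values of a potential may depend on a long history. We show that, if factors are combined in a suitable order, only polynomially many classes of histories need to be distinguished. Throughout this section, $r=2w+1$.

### 4.1. Small separators

The *frame* $F(C)$ is $\partial C\cup\{v\}$ if $C=C_v$, and is $\partial C$ if $C$ is hidden. Suppose that $C\cap[t]=\emptyset$. The *trunk* $\mathcal T(C,t)$ is the smallest family of blocks that contains $C$ and every $(t,r+1)$-open child of a member. Put

$$Y=(F(C)\setminus[t])\cup\{v: C_v\in\mathcal T(C,t)\}.$$

**Lemma 1.** *There is a set $Z$ of at most $r$ sites, each of them small or in $[t]$, that meets every path from $\partial C\cap[t]$ to $Y$ whose interior lies in $C$.*

**Proof.** Suppose not, and let $k=w+1$. By Menger's theorem with vertex capacities, there are $2k$ such paths that have distinct starts $x_1<\dots<x_{2k}$ and share no small site. Keep the first $k$, with ends $y_1,\dots,y_k$, and put $t'=x_k$.

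If all these ends lie in $C$, let $C^*=C$. Otherwise let $C^*=C_y$, where $y\in\partial C$ is the earliest end. In both cases $C^*$ contains $C$ and all the ends, and it is disjoint from $[t]$.

Consider a block $B$ with $C_{y_i}\subseteq B\subseteq C^*$. It meets $C$, so the two are nested. If $C\subseteq B$, then $x_{k+1},\dots,x_{2k}\in\partial B\setminus[t']$. If $B\subsetneq C$, then $B$ is a member of the trunk other than $C$, so it is $(t,r+1)$-open. Either way $B$ is $(t',k)$-open. We have found an obstruction of order $w+1$, which is a contradiction. □

### 4.2. Order of combination

For a block $C$, let $J$ be the subgraph induced by $C\cup\partial C$, with each child contracted to one vertex. Contracted vertices count as small. For $A\subseteq V(J)$, let $J[A]^+$ consist of $A$ and its neighbors, and put

$$Z_t(A)=\big(J[A]^+\cup(F(C)\cap[t])\big)\setminus A.$$

Call $A$ *admissible at $t$* if it contains no frame site later than $t$, and every vertex of $Z_t(A)$ is small or in $[t]$.

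**Lemma 2.** *In polynomial time one can find sets $\emptyset=A_0\subseteq\dots\subseteq A_n=V(J)$ such that $A_t$ is admissible at $t$, and $Z_t:=Z_t(A_t)$ has at most $r$ vertices.*

**Proof.** We first bound the minimum of $|Z_t(A)|$ over admissible sets. If $F(C)\subseteq[t]$, take $A=V(J)$. Otherwise take $Z$ from Lemma 1, and replace each of its sites that lies inside a child by that child. Let $A$ be the set of vertices reachable from $F(C)\cap[t]$ in $J-Z$. A shortest path in $J-Z$ from this set of sources to a later frame site would lift to a path in $H$ that contradicts Lemma 1. Since also $Z_t(A)\subseteq Z$, the set $A$ is admissible. So the minimum is at most $r$. A minimizer is found by a minimum vertex cut computation.

Now let $A$ be a minimizer at $t-1$ and $A'$ a minimizer at $t$. Their union is admissible at $t$. Their intersection is admissible at $t-1$. Indeed, a large vertex of $J[A\cap A']^+$ outside $[t-1]$ must lie in $A$, so it is hidden, and hence it also lies in $A'$.

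Put $I=J[A]^+\cup(F(C)\cap[t-1])$ and $I'=J[A']^+\cup(F(C)\cap[t])$. Then

$$\begin{aligned}|Z_t(A\cup A')|+|Z_{t-1}(A\cap A')|&\le|I\cup I'|+|I\cap I'|-|A|-|A'|\\&=|Z_{t-1}(A)|+|Z_t(A')|.\end{aligned}$$

Thus $A\cup A'$ is also a minimizer at $t$. Taking successive unions gives the required sequence. □

### 4.3. Algorithm

Assign each table to the hidden block that it meets, if there is one. Otherwise assign it to $C_v$, where $v$ is its latest site. The *factors* of a block are its tables and the potentials $\psi_B$ of its children $B$. A table is *absorbed* at the first step $t$ at which it involves a site of $A_t$. A child is absorbed at the first step at which it belongs to $A_t$.

The operation Round rounds both coordinates down to binary floating-point numbers, with relative error at most $\delta=\varepsilon/(2N^3)$. It uses $\log_2(1/\delta)+O(1)$ significant bits.

> **Algorithm 1.** Process each block $C$ after its children, as follows.
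>
> 1. Compute the sets of Lemma 2, and let $g_0=(1,0)$.
> 2. For $t=1,\dots,n$, multiply $g_{t-1}$ by the factors absorbed at step $t$. If $C$ is hidden, sum out the sites of $C$ in $A_t\setminus A_{t-1}$. Apply Round, and call the result $g_t$.
> 3. If $C$ is hidden, let $\psi_C=g_n$. If $C=C_v$, eliminate the variables of $v$ from $g_n$ in reverse temporal order, summing over chance variables and maximizing over decisions. Apply Round, and call the result $\psi_C$.
>
> Return the second coordinate of the product of the potentials $\psi_C$ over the components $C$ of $H$.

The definition of $Z_t$ gives two properties.

**(S1)** A factor absorbed by step $t$ involves only sites of $A_t\cup Z_t$. Hence $g_t$ depends only on sites in $[t]\cup Z_t$.

**(S2)** A factor absorbed after step $t$, other than a child in $Z_t$, involves no site of $A_t$. Hence its sites in $[t]$ belong to $Z_t$.

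In particular, a hidden site is summed out only after all its tables have been absorbed.

*Rounding error.* Sums and maxima preserve relative error bounds, and products multiply the corresponding factors. There are at most $2N^2$ rounding steps, and each result is used as a factor once. Every computed coordinate is therefore between $1-\varepsilon/N$ times its unrounded value and that value. Nonzero unrounded coordinates lie between $2^{-O(N)}$ and $2^{O(N)}$. So all rounded pairs belong to a set of size

$$M=(N/\varepsilon)^{O(1)}.$$

### 4.4. Size of the potentials

A *$t$-restriction* of a potential is the function obtained by assigning values to the sites in $[t]$.

**Lemma 3.** *For every $t$, each potential $g_s$ or $\psi_C$ has at most $(N/\varepsilon)^{O(r^2c^r)}$ distinct $t$-restrictions.*

**Proof.** If $C$ meets $[t]$, all restrictions are constants. If $s\le t$, then by (S1) a restriction of $g_s$ is a table on at most $r$ small sites, and there are at most $M^{c^r}$ such tables. So assume that $C\cap[t]=\emptyset$, and consider $\psi_C$ and the potentials $g_s$ with $s>t$.

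Let $\mathcal T=\mathcal T(C,t)$, and take $Z$ from Lemma 1. Call a child of a trunk member *closed* if it is not in the trunk. A closed child has at most $r$ boundary sites outside $[t]$, all of them small. Its potential therefore has at most $M^{c^r}$ restrictions.

Given an assignment to $[t]$, define the *record* of $B\in\mathcal T$ to consist of:

- the restriction of the potential $g_t$ of $B$;
- the values of the sites of $[t]$ in the set $Z_t$ of $B$; and
- the restrictions of the closed children in that set $Z_t$.

There are at most $N^rM^{(r+1)c^r}$ possible records. Restriction commutes with products, rounding, and elimination of sites outside $[t]$. By (S2), the record of $B$ and the restrictions of its trunk children therefore determine the restrictions of $\psi_B$ and of its potentials $g_s$ for $s\ge t$.

Call $B$ *quiet* if $Z$ contains every site of $[t]$ that occurs in a table of $B$ or on the boundary of a closed child of $B$. For a quiet block no record is needed. The values on $Z\cap[t]$ and the restrictions of its trunk children determine the restrictions of all its factors.

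We claim that at most $r+1$ trunk members are not quiet. Define the *core* of $B$ to be $B$ minus its trunk children. Cores are disjoint, so it suffices to show that $Z$ meets the core of every non-quiet $B\ne C$. Let $x\in[t]\setminus Z$ witness that $B$ is not quiet. Then $x\in\partial C$.

If $B=C_v$, there is a path from $x$ to $v\in Y$ that is either an edge or runs through a closed child. The set $Z$ meets this path, and all its sites other than $x$ are in the core.

If $B$ is hidden, it is $(t,r+1)$-open, so it has a boundary site $y\notin[t]\cup Z$. Either $y\in\partial C$, or $B\subset C_y\subseteq C$. In both cases $y\in Y$. The set $Z$ meets a path from $x$ through $B$ to $y$, so it meets $B$. This proves the claim.

By induction up the trunk, the restrictions at $C$ are determined by the values on $Z\cap[t]$ and at most $r+1$ records. Their number is at most $N^r\big(N^rM^{(r+1)c^r}\big)^{r+1}$. □

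### 4.5. Correctness and running time

**Theorem 1.** *Suppose that an influence diagram with nonnegative rewards fits a given layout with summary width $w$ and hidden treewidth $\tau$. In deterministic time $(N/\varepsilon)^{c^{O(w+1)}+O(\tau)}$, one can compute a number between $(1-\varepsilon)\,\mathrm{MEU}$ and $\mathrm{MEU}$, and a strategy with expected utility at least $(1-\varepsilon)\,\mathrm{MEU}$.*

**Proof.** *Running time.* Store each potential as a layered decision diagram with one node in layer $t$ for each distinct $t$-restriction. A node in layer $n$ holds a table on the remaining hidden sites. Lemma 3 bounds the size of these diagrams.

Consider the factors absorbed at step $t$, other than children in $Z_{t-1}$. By (S1) and (S2), their visible sites lie in $Z_{t-1}\cup\{t\}\cup Z_t$. Multiply them, and sum out the hidden sites in $A_t\setminus(A_{t-1}\cup Z_{t-1})$, on which $g_{t-1}$ does not depend. The result is a table on at most $2r+1$ sites. Ordinary variable elimination computes it exactly in time $N^{O(r+\tau)}$.

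It remains to combine this table with $g_{t-1}$ and at most $r$ child potentials. Take the product of these diagrams, sum and round in the last layer, and merge identical nodes from the last layer upwards [9]. This takes time $(N/\varepsilon)^{O(r^3c^r)}$. Finally, in Step 3 the potential $g_n$ depends on no site after $v$. Eliminating $v$ just replaces each node in layer $v-1$ by a constant.

*Value.* Run the algorithm without rounding. We show by backward induction that the product of the factors not yet eliminated equals $(P,U)(h)$. This holds after the hidden sites are summed out.

When site $v$ is reached, write this product as $(p_0,u_0)\otimes(p,u)$. Here $(p,u)$ comes from the factors of $C_v$, and $(p_0,u_0)$ does not depend on site $v$. Summation commutes with multiplication by $(p_0,u_0)$.

For a decision $d$, Equation (1) says that $p_0\,p(d)$ is constant. If $p_0>0$, then $p(d)$ is constant and $U(h)=p_0\max_d u(d)+u_0p$. If $p_0=0$, then $U(h)=u_0\max_d p(d)$. In both cases

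$$(P,U)(h)=(p_0,u_0)\otimes\max_d\,(p,u)(d).$$

Thus the unrounded algorithm returns MEU, and the rounding bound gives the stated accuracy.

*Strategy.* At a decision of site $v$, use the stored potential $g_n$ of $C_v$. Eliminate the later variables of $v$, and choose an action $d$ that maximizes the second coordinate. If $P(h)>0$, the formula above gives $U(h,d)\ge(1-\varepsilon/N)\,U(h)$. There are at most $N$ decisions, so backward induction shows that the expected utility is at least $(1-\varepsilon)\,\mathrm{MEU}$. □

## 5. Lower bounds for every layout

We now show how to turn an arbitrary obstruction into a hard decision problem.

**Theorem 2.** *Let $H$ be a layout with $\nu$ sites and summary width $w$, and consider an edge labeling instance with $\ell\le w/5$ edges. Suppose that either*

(a) *all sites are small and $q=2$, or*

(b) *all visible sites are large.*

*Then one can construct an influence diagram that fits $H$, and a number $\varepsilon\ge(\nu q)^{-O(1)}$, such that a $(1-\varepsilon)$-approximation of its MEU decides the instance. The construction takes time $\nu^{O(1)}$ in case (a), and $2^{O(\ell)}(\nu q)^{O(1)}$ in case (b).*

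Sections 5.1–5.3 give the proof. Fix an obstruction $(t,C,P_1,\dots,P_w)$, and associate each vertex $i$ of $\Gamma$ with its own path $P_i$. We may assume that $H$ is connected, since other components can be left empty.

The decision maker will commit to an option for vertex $i$ at the start of $P_i$. Later, an edge may be challenged. The decision maker responds with a sign, which must be relayed to the paths of both its ends. The difficulty is that all relays may have to pass through a single small site. We enforce them with rare random audits, each of which transmits only one symbol from a fixed alphabet.

### 5.1. Relay sets

**Lemma 4.** *In polynomial time one can find sets $L_1,\dots,L_\ell$ of visible sites later than $t$, with no small site in two of them, such that for each edge $e=\{i,j\}$:*

1. *the earliest site $o_e$ of $L_e$ lies in $\partial C$; and*
2. *$\partial C_b\cap L_e\neq\emptyset$ for every $b\in(L_e\setminus\{o_e\})\cup\{y_i,y_j\}$.*

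**Proof.** Construct the sets in turn. Call a visible site *available* if it is later than $t$ and is either large or unused by previous sets. We ensure that each set has at most five sites on the boundary of any block. Since $5(\ell-1)<w$, every $(t,w)$-open block then has an available boundary site whenever a set is constructed.

Let $o_e$ be the earliest available site of $\partial C$. Starting from $a_0=y_i$, and as long as $a_p\in C$, let $a_{p+1}$ be the earliest available site of $\partial C_{a_p}$. The block $C_{a_p}$ lies between $C_{y_i}$ and $C$, so it is open. The sequence decreases and ends in $\partial C$. Construct a second sequence from $y_j$. Let $L_e$ consist of $o_e$ and the terms with $p\ge1$ of both sequences. The two stated properties follow from the construction and (2).

Suppose that $a_p$ and $a_{p'}$ lie on the boundary of one block, with $p'\ge p+2$. By (2), $a_{p'}\in\partial C_{a_p}$. This contradicts the choice of $a_{p+1}$. So each sequence contributes at most two sites to any boundary, and $L_e$ contributes at most five. □

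### 5.2. Construction

We use the constants

$$G=6\ell^3,\qquad S=G\ell^3\nu^2,\qquad K=11q\ell,$$

$$\rho=\frac1{16K\ell^2(4q+1)},\qquad \eta=\frac{\rho}{576\,S\nu^4K(4q+1)},\qquad\kappa=\frac{\eta}{4K}.$$

Let $\Sigma$ be the set of twelve signed unit vectors in $\mathbb R^6$.

*Variables.* A visible site $v$ holds the following variables, in this order.

1. If $v=o_e$ for some $e$, it holds an observed variable $\theta_v$, uniform on $\{-2q,\dots,2q\}$. For each such $e$ it also holds an observed coin, which *challenges* $e$ with probability $\rho$. These variables have no parents.
2. It holds these decisions:
   - an option $\xi_i$, if $v=x_i$;
   - a *relay* $s_{e,v}\in\{-1,0,1\}$, for each $e$ with $v\in L_e$;
   - a *claim* $z_{e,i,v}\in\{-1,0,1\}$, for each $i$ with $v\in P_i\setminus\{x_i\}$ and each $e\ni i$;
   - a *declaration* $d_v\in\Sigma\cup\{0\}$.
3. It holds an observed variable $W_v\in\Sigma\cup\{0\}$, whose distribution is given below. A nonzero value is called a *signal*.

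The *mark* $\mu_v$ is $W_v$ if $W_v\ne0$, and $d_v$ otherwise.

A hidden site $u$ holds a mark $\mu_u$. It is a deterministic copy of the mark of the latest boundary site of the hidden block of $u$, passed along a spanning tree of that block. If $u\in P_i$, then $u$ also holds the claims $z_{e,i,u}$, copied from the next site of $P_i$ in the direction of $y_i$.

*Obligations.* Let $\sigma=\pm1$. A site $b$ has the *obligation* $(e,\sigma)$ in either of two cases:

- $b\in L_e\setminus\{o_e\}$ and $s_{e,b}=\sigma$; or
- $b=y_i$ for some $i\in e$, and $z_{e,i,b}=\sigma$.

The obligation is *met* if $s_{e,a}=\sigma$ for every $a\in\partial C_b\cap L_e$.

View $\mathbb R^6$ as two copies of $\mathbb R^3$, one for each sign. Let $f(e,\sigma)$ and $\gamma(e,\sigma)$ be the vectors $(1,e,e^2)$ and $(1-e^2,2e,-1)$, placed in copy $\sigma$. Put $f(e,0)=0$. Then

$$\langle f(e',\sigma'),\gamma(e,\sigma)\rangle=\begin{cases}1-(e-e')^2&\text{if }\sigma'=\sigma,\\0&\text{otherwise.}\end{cases}\tag{3}$$

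Let $f_a=\sum_{e:\,a\in L_e}f(e,s_{e,a})$. Let $\gamma_b$ be the sum of $\gamma(e,\sigma)$ over the obligations of $b$. We have $\|f_a\|_\infty\le\ell^3$ and $\|\gamma_b\|_1\le G$.

The variable $W_b$ is nonzero with probability $\eta$, whatever the decisions are. Given that it is nonzero, its mean is $\gamma_b/G$. This is possible because $\gamma_b/G$ lies in the convex hull of $\Sigma$. The distribution depends only on the decisions at $b$.

Let $m(a,b)$ be the number of edges from $a$ to $C_b$, and define

$$\lambda_b=\sum_{\text{obligations }(e,\sigma)\text{ of }b}\ \ \sum_{a\in\partial C_b\cap L_e}m(a,b),\qquad \Delta_b=\sum_{a\in\partial C_b}m(a,b)\langle f_a,\gamma_b\rangle-\lambda_b.$$

The number $\lambda_b$ depends only on the decisions at $b$, and $0\le\lambda_b\le S$. By (3), we always have $\Delta_b\le0$, and $\Delta_b\le-1$ if an obligation of $b$ is unmet. If all obligations are met and all nonzero relays concern one edge, then $\Delta_b=0$.

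*Audit rewards.* Choose a spanning tree of $H$ in which every block induces a subtree. Such a tree can be built from the innermost blocks outwards. A site is *marked* if its mark is nonzero. A *region* is a component of the forest formed by the marked sites and the tree edges whose ends have equal nonzero marks. The number of regions is the number of marked sites minus the number of these edges, so it is a sum of local terms. Put

$$\mathrm{Score}=G\sum_{\substack{a\text{ visible}\\ \mu_a=0}}\ \sum_{u\text{ adjacent to }a}\langle f_a,\mu_u\rangle,$$

$$\begin{aligned}\mathrm{Audit}={}&\mathrm{Score}+2S\cdot\#\text{marked}-8S\nu\,(\#\text{regions}-\#\text{signals})\\&-\sum_{b:\,W_b\ne0}\big(2S|C_b|+\lambda_b\big).\end{aligned}$$

Then $|\mathrm{Score}|\le S$ and $|\mathrm{Audit}|\le14S\nu^2$.

*Main rewards.* A *fault* is either a nonzero relay $s_{e,o_e}$ for an unchallenged edge $e$, or a pair of unequal claims $z_{e,i,\cdot}$ at consecutive sites of $P_i\setminus\{x_i\}$. Write $s_e=s_{e,o_e}$, and write $z_{e,i}$ for the claim at the second site of $P_i$. Let

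$$\beta(\xi)=-\frac{2}{4q+1}\sum_i\sum_{e\ni i}\alpha_e(\xi_i)^2,$$

$$\begin{aligned}\mathrm{Main}={}&\rho\,\beta(\xi)+\sum_e\big(2q|s_e|+s_e\theta_{o_e}\big)\\&+\sum_i\sum_{e\ni i}\big(2q|z_{e,i}|+z_{e,i}\,\alpha_e(\xi_i)\big)-2K\cdot\#\text{faults}.\end{aligned}$$

The terms before the fault penalty have total absolute value at most $K$. There are at most $3\ell\nu$ faults, so $|\mathrm{Main}|\le7K\ell\nu$.

The utility is $\mathrm{Audit}+\kappa\,\mathrm{Main}$. We make its terms nonnegative at the end of the proof.

Every table involves one site or two adjacent sites. The parents of an observed variable are earlier decisions at its own site, so this is a valid influence diagram. A small site lies on at most one path and in at most one relay set. Under either hypothesis of the theorem, its number of states is bounded by an absolute constant. A large site has $2^{O(\ell)}q^{O(1)}$ states. The diagram therefore fits $H$ and can be constructed in the stated time.

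### 5.3. Analysis

Let $\omega$ be the outcome of all the coins and all the variables $\theta_v$. Fix $\omega$ and a deterministic strategy. The *silent run* is the unique play in which no signal occurs. The options chosen in it do not depend on $\omega$, because $x_i\le t<o_e$ for all $i$ and $e$.

**Lemma 5.** *Given $\omega$, the plays with at most one signal contribute at most $0$ to the expectation of $\mathrm{Audit}$. They contribute at most $-\eta/2$ if the silent run has an unmet obligation.*

**Proof.** First suppose that the silent run has a marked site. Its audit reward is then at most $S+2S\nu-8S\nu\le-5S\nu$, and it has probability at least $1/2$. A play with one signal has at least one region, so its audit reward is at most $3S\nu$. The contribution is at most $-S\nu$, which proves both assertions in this case.

Now suppose that the silent run has no marked site. Its audit reward is zero. Consider a play whose only signal is at $b$. All decisions at sites up to $b$ agree with the silent run, so the sites in $[b-1]$ are unmarked. We claim that

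$$\mathrm{Audit}\le G\sum_{a\in\partial C_b}m(a,b)\langle f_a,W_b\rangle-\lambda_b.\tag{4}$$

The right side is at least $-S-\lambda_b$. If there are two or more regions, then $\mathrm{Audit}\le-5S\nu-\lambda_b$, and (4) holds.

If there is one region, it is connected, contains $b$, and avoids $[b-1]$. It is therefore contained in $C_b$. If it is a proper subset, then $\mathrm{Audit}\le S-2S-\lambda_b$, and (4) holds again. If it equals $C_b$, then all its marks equal $W_b$, and (4) is an equality.

The mean of the right side of (4) is $\Delta_b$, evaluated in the silent run. The contribution is thus at most $\eta(1-\eta)^{n-1}\sum_b\Delta_b$. Since $(1-\eta)^{n-1}\ge1/2$, the result follows from the bounds on $\Delta_b$. □

**Proof of Theorem 2.** Define

$$\mathrm{Ideal}(\xi,\omega)=\rho\,\beta(\xi)+\sum_{\text{challenged }e=\{i,j\}}\big(6q+|\alpha_e(\xi_i)+\alpha_e(\xi_j)+\theta_{o_e}|\big).$$

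Its absolute value is at most $K$. For an integer $z$ with $|z|\le2q$, direct summation gives

$$\mathbb E\,|z+\theta|=\frac{z^2+2q(2q+1)}{4q+1}.$$

Consequently, with $\Phi=\ell\big(6q+\frac{2q(2q+1)}{4q+1}\big)$,

$$\mathbb E_\omega\,\mathrm{Ideal}(\xi,\omega)=\rho\,\Phi-\frac{\rho}{4q+1}\sum_{e=\{i,j\}}\big(\alpha_e(\xi_i)-\alpha_e(\xi_j)\big)^2.\tag{5}$$

Put $\zeta=\kappa\rho/(4q+1)$.

*Upper bound.* Fix a deterministic strategy, and let $\xi$ be its options in the silent run. Fix $\omega$ also. There are three cases for the silent run.

If it has a fault, then $\mathrm{Main}\le-K\le\mathrm{Ideal}$.

Suppose that it has no fault and meets all obligations. By Lemma 4 and induction on time, every nonzero relay or claim for $e$ equals $s_e$, and $e$ is challenged. The three reward terms for $e$ are nonnegative, and they sum to at most the corresponding term of Ideal. Again $\mathrm{Main}\le\mathrm{Ideal}$.

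If it has an unmet obligation, then $\mathrm{Main}\le\mathrm{Ideal}+2K$. The gain of at most $2\kappa K=\eta/2$ is cancelled by the loss in Lemma 5.

It remains to account for two errors. Two or more signals occur with probability at most $\nu^2\eta^2$. Main differs from its value in the silent run with probability at most $\nu\eta$. Together these change the expected utility by at most

$$14S\nu^4\eta^2+14\kappa K\ell\nu^2\eta\le18S\nu^4\eta^2=\zeta/8.$$

The expected utility is therefore at most $\kappa\,\mathbb E\,\mathrm{Ideal}+\zeta/8$. If the instance has no solution, (5) gives

$$\mathrm{MEU}\le\kappa\rho\,\Phi-7\zeta/8.$$

*Lower bound.* Let $\xi$ be a solution, and use the following strategy.

- Choose the options $\xi_i$.
- Let $e=\{i,j\}$ be the first edge to be challenged, if any, with ties broken by number. Set all its relays and claims to a sign $\sigma$ that maximizes $\sigma\,(\alpha_e(\xi_i)+\alpha_e(\xi_j)+\theta_{o_e})$. Set all other relays and claims to zero.
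- At site $v$, declare $d_v=W_b$ if the first signal has already occurred, at a site $b$ with $v\in C_b$. Otherwise declare zero.

This strategy uses only information that is available, since no relay or claim for $e$ precedes $o_e$. It has no faults, and every $\Delta_b$ is zero.

In the silent run no site is marked. After a single signal at $b$, the marked set is exactly $C_b$, because a hidden block lies in $C_b$ exactly when its latest boundary site does. By the choice of spanning tree, this set is one region, so (4) is an equality. Hence $\mathbb E\,\mathrm{Audit}\ge-14S\nu^4\eta^2\ge-\zeta/8$.

Moreover, $\mathrm{Main}=\mathrm{Ideal}$ unless two edges are challenged. That event costs at most $2\kappa K\ell^2\rho^2=\zeta/8$ in expectation. Thus

$$\mathrm{MEU}\ge\kappa\rho\,\Phi-\zeta/4.$$

Finally, add a constant to each reward table to make it nonnegative. This shifts MEU by a known amount and leaves it at most $(\nu q)^{O(1)}$. Since $\zeta\ge(\nu q)^{-O(1)}$, an inverse polynomial relative error suffices to distinguish the two cases. □

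### 5.4. Classification

We say that a class of layouts *admits an FPTAS* if there is one for the influence diagrams that fit its members.

**Theorem 3.** *Assume that $\mathrm{FPT}\ne\mathrm{W}[1]$. Let $\mathcal L$ be a recursively enumerable class of layouts that has bounded hidden treewidth and in which all visible sites are large. Then $\mathcal L$ admits an FPTAS if and only if its summary width is bounded.*

*If all hidden sites are small, this condition is equivalent to bounded hybrid width. If all hidden sites are large, it is equivalent to bounded history width.*

**Proof.** Sufficiency is Theorem 1. Suppose that the width is unbounded and that an FPTAS exists. Given an edge labeling instance, enumerate $\mathcal L$ until a layout of width at least $5\ell$ appears. The time spent, and the size of this layout, depend only on $\ell$. Theorem 2(b) and the FPTAS then decide the instance in time $f(\ell)\,q^{O(1)}$ for a computable function $f$. This contradicts W[1]-hardness. The last two statements follow from Proposition 1. □

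**Theorem 4.** *Let $H_1,H_2,\dots$ be layouts in which all sites are small, where $H_\nu$ has at most $\nu$ sites and can be constructed in time $\nu^{O(1)}$. Let $w_\nu$ be the summary width of $H_\nu$.*

(a) *If $w_\nu\ge\nu^{\Omega(1)}$, the family admits no FPTAS unless $\mathrm P=\mathrm{NP}$.*

(b) *If $w_\nu/\log\nu\to\infty$, the family admits no FPTAS unless ETH fails.*

**Proof.** Given an edge labeling instance with $q=2$, find the least $\nu$ with $w_\nu\ge5\ell$. Then $\nu=\ell^{O(1)}$ in case (a), and $\nu=2^{o(\ell)}$ in case (b). Theorem 2(a) and an FPTAS would decide the instance in time $\nu^{O(1)}$. □

Theorems 1 and 4 give the contrast between the two ladders of Section 3.3. The threshold in (b) cannot be lowered to logarithmic width. A ladder with $\log\nu$ rungs, padded with isolated sites, can have width $\Theta(\log\nu)$, yet classic variable elimination solves it in polynomial time.

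## 6. Discussion

### 6.1. Relation to earlier work

The idea of combining history and belief in one recurrence is Hansen's [4], and hybrid width is a graph-theoretic expression of it. His algorithm is exact, and it obeys causal precedence constraints that a layout does not record. Theorem 3 is thus a completeness result for the form of his recurrence rather than for his particular algorithm. The reversed ladder shows that this form is incomplete when visible sites are small.

The closest approximation result is the FPTAS of Mauá, de Campos and Zaffalon [12] for influence diagrams with bounded treewidth and bounded cardinality. Their tree decompositions must place each decision in one bag with all its informational parents. Their theorem therefore does not cover decisions that depend on long histories. Theorem 1 permits such decisions, but it requires perfect recall, which their theorem does not.

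Several ingredients of the algorithm are familiar. Discretized beliefs are standard for POMDPs [13]. Decision diagrams with approximated values have been used for factored MDPs [14], and rounded branching programs for approximate counting [15]. Hansen, Shi and Kastrantas [16] represent strategies for influence diagrams as graphs. Lemma 2 is a standard uncrossing argument. The new step is the bound in Lemmas 1 and 3, which derives small diagrams from the absence of an obstruction.

The form of Theorem 3 follows Grohe's dichotomy [5] and the treewidth lower bounds for inference [6,7]. Chen and Dalmau [17] give a structural dichotomy for quantified constraints, where the order of variables also matters but there are no beliefs or approximation. Checking a randomly chosen constraint goes back, for POMDPs, to Papadimitriou and Tsitsiklis [18]. Using rewards to make honest reports optimal is the principle behind scoring rules and rational proofs [19].

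### 6.2. Limitations and extensions

The results classify layouts. A layout does not say which visible variables are decisions, or how the conditional arcs are directed, and our reductions place several variables at each site. A particular directed diagram may be easier than its layout, for example because some eliminations commute [3]. A classification at that finer level is not proved here.

When all sites are small, Theorems 1 and 4 leave undecided the families whose width is unbounded but not superlogarithmic. Also, the exponent in Theorem 1 grows exponentially with the width. The theorem identifies tractable structures, but a practical solver would need a much more economical representation. Piecewise-linear potentials with approximate pruning are a natural candidate.

## Appendix A. Exact solution

A simple reduction shows that, for the classes of Theorem 3, belief states enlarge the tractable cases only when approximation is allowed.

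**Proposition 2.** *Under the hypotheses of Theorem 3, MEU can be computed exactly in polynomial time if and only if $\mathcal L$ has bounded history width.*

**Proof.** If the history width is bounded, then by (2) every block has a bounded boundary, and classic variable elimination runs in polynomial time.

Otherwise, given an edge labeling instance, find a layout with a block $C_v$ that has at least $2\ell$ boundary sites. Give an option $\xi$ of vertex $i$ the weight $\sum_{e\ni i}\pm\alpha_e(\xi)\,q^e$, with opposite signs at the two ends of each edge. A choice of options has total weight zero exactly when it is a solution.

For each vertex, let a separate boundary site observe a uniformly random option. Let $X$ be the total weight. A decision $\sigma=\pm1$ at $v$ is copied through $C_v$ by deterministic chance variables. For an integer $j$, the utility $\sigma(X+j)$ is then a sum of local rewards. Up to a known shift, its MEU is $\mathbb E|X+j|$. Since

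$$\mathbb E|X+1|+\mathbb E|X-1|-2\,\mathbb E|X|=2\Pr(X=0),$$

three exact evaluations decide the instance. A polynomial-time algorithm would therefore imply FPT = W[1]. □
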